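\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ov}{\operatorname{ov}}

\begin{document}

\title{On the a priori measure of sequences random with respect to singular families and stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
V'yugin proved that if a computable family $P_\theta$ has an effectively strictly consistent estimator, then the $P_\theta$-random sequences have positive a priori measure exactly when $\theta$ is computable. We show that no estimator is needed: it suffices that the measures be pairwise singular. This follows from a sharp inequality valid for every computable family. We also solve the corresponding problem for the class of all stationary processes. The sequences that are random for some stationary measure and have frequency of ones $\theta$ form a set of positive a priori measure exactly when $\theta$ is a difference of two lower semicomputable numbers. Finally, we construct an ergodic process that probabilistic machines can simulate with arbitrarily small error, although it is singular to every computable measure.
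\end{abstract}

\section{Introduction}

We ask for which values of a parameter $\theta$ a probabilistic machine can produce, with positive probability, a sequence random with respect to a measure $P_\theta$. Equivalently, we ask when $\bar M(I_\theta)>0$, where $I_\theta$ is the set of these sequences and $\bar M$ is the measure obtained from Levin's a priori semimeasure. In V'yugin's terminology, these are the values of $\theta$ that have ``empirical meaning''.

V'yugin showed that they are exactly the computable values, first for the Bernoulli family~\cite{V83} and then for all computable families with an effectively strictly consistent estimator~\cite[Theorem~1]{V08}. Such an estimator converges to $\theta$ almost surely, at a computable rate independent of $\theta$. Later work explains this by showing that a random sequence computes the parameter. Kjos-Hanssen~\cite{KH} proved this for the Bernoulli family, and it extends to effectively compact classes of measures whose sets of random sequences are disjoint; see Bienvenu et al.~\cite{BGHRS} and Bienvenu and Monin~\cite{BM}. Disjointness again yields a consistent estimator (Takahashi~\cite{Tak}). Thus all these arguments recover the parameter from the data.

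Theorem~\ref{th-1} reaches the same conclusion assuming only that $P_\theta$ is singular to the neighbouring members of the family. The parameter need not be recoverable: Proposition~\ref{example} gives a family of independent coin tosses to which the theorem applies and which has no strictly consistent estimator, computable or not. Theorem~\ref{th-2} allows a nuisance parameter.

Next we give up the independence of the tosses in the biased coin model and keep only stationarity. Here noncomputable laws can have empirical meaning, since Hoyrup~\cite{H13,H14} constructed two noncomputable ergodic measures with a computable sum. Theorem~\ref{th-3} determines exactly which probabilities of heads have empirical meaning. They are the weakly computable numbers. For example, Chaitin's halting probability is among them, while some limits of computable sequences are not.

V'yugin~\cite[Theorem~4]{V08} also showed that computable Bayesian mixtures miss some meaningful \emph{sets} of Bernoulli measures. By Theorem~\ref{th-4}, proved in Appendix~\ref{app}, they all miss a \emph{single} meaningful ergodic measure.

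\section{Preliminaries}

We follow the notation of~\cite{V08}. The sets of binary words, of words of length $n$, and of infinite binary sequences are $\Xi$, $\Xi_n$ and $\Omega$. The length of $x$ is $l(x)$, the prefix of $\omega$ of length $n$ is $\omega^n$, and $\Gamma_x$ consists of the infinite extensions of $x$. Let $\mathcal M$ be the compact space of probability measures on $\Omega$, let $L$ be the uniform measure, and let $T$ be the left shift. We write $P(x)=P(\Gamma_x)$, and $P(X)=\sum_{x\in X}P(x)$ for $X\subseteq\Xi_n$.

The \emph{overlap} of $P,P'\in\mathcal M$ is
\[
\ov(P,P')=\inf_{n,\;X\subseteq\Xi_n}\bigl(P(X)+P'(\Xi_n\setminus X)\bigr)
=\lim_{n\to\infty}\sum_{x\in\Xi_n}\min(P(x),P'(x)).
\]
The last sum is nonincreasing in $n$. The overlap equals one minus the total variation distance, so it vanishes exactly when $P$ and $P'$ are singular, written $P\perp P'$.

A \emph{probabilistic machine} $F$ reads a sequence $\alpha$ with distribution $L$ and prints, bit by bit, a finite or infinite sequence $F(\alpha)$. Let $M$ be the universal lower semicomputable semimeasure and $\bar M$ the largest measure below it. We use two facts due to Levin (see \cite{ZL} and \cite[Section~3.1]{HP}). There is a machine $U$, and for every machine $F$ there is a constant $c_F$, such that
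\begin{equation}\label{univ}
\bar M(A)=L\{\alpha:U(\alpha)\in A\},\qquad
L\{\alpha:F(\alpha)\in A\}\le c_F\bar M(A)
\end{equation}
for all measurable $A\subseteq\Omega$. In particular, $P\ll\bar M$ for every computable $P\in\mathcal M$. Taking $F=T\circ U$, we see that $\bar M(A)=0$ implies $\bar M(T^{-1}A)=0$.

For $P\in\mathcal M$, let $P^a$ be the absolutely continuous part of $P$ with respect to $\bar M$, and put $a(P)=P^a(\Omega)$.

Let $Z$ be an oracle that computes $P$. A sequence $\omega$ is \emph{$P$-random relative to $Z$} if $\sup_n M^Z(\omega^n)/P(\omega^n)<\infty$, where $M^Z$ is the relativized universal semimeasure. This is Martin-L\"of randomness relative to $Z$. Such sequences form a set of $P$-measure one, and each of them has the following properties.
\begin{itemize}
\item[(R1)] $\sup_n M(\omega^n)/P(\omega^n)<\infty$.
\item[(R2)] If $X_k\subseteq\Xi_{n_k}$ is a $Z$-computable sequence of finite sets with $P(X_k)\le2^{-k}$, then $\omega^{n_k}\in X_k$ for only finitely many $k$.
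\end{itemize}
Let $I_P$ be the set of sequences that are $P$-random relative to some oracle computing $P$. All sets of random sequences considered below are analytic, and hence universally measurable.

A family $P_\theta$, $\theta\in[0,1]$, is \emph{computable} if one algorithm, given $x$ and any binary expansion of $\theta$, computes $P_\theta(x)$ to any requested precision. The Bernoulli family $B_\theta$ is an example. By $I_\theta$ we denote the set of sequences that are $P_\theta$-random relative to $\theta$. Computable families $P_{\theta,\eta}$ with a second parameter $\eta\in\Omega$, and the sets $I_{\theta,\eta}$, are defined in the same way.

A subset of $\Omega$, $\mathcal M$ or $\Omega\times\mathcal M$ is \emph{effectively closed} if its complement is a recursively enumerable union of basic open sets. Preimages of such sets under computable maps are effectively closed. We also use three standard consequences of effective compactness (see~\cite{BGHRS} for background):
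\begin{itemize}
\item projections of effectively closed sets are effectively closed;
\item isolated points of effectively closed subsets of $\Omega$ are computable;
\item the maximum of a computable function on a nonempty effectively closed set is upper semicomputable, uniformly in the function.
\end{itemize}

\section{Randomness with respect to a singular family}

The first lemma is essentially Lemma~1 of~\cite{V08}.

\begin{lemma}\label{ac}
The restriction of $\bar M$ to $I_P$ is absolutely continuous with respect to $P$. If $I\subseteq I_P$ is measurable and $P(I)=1$, then $\bar M(I)>0$ if and only if $a(P)>0$.
\end{lemma}
{\it Proof}. By (R1), $I_P$ is covered by the closed sets
\[
D_c=\{\omega: M(\omega^n)\le cP(\omega^n)\text{ for all }n\},\qquad c=1,2,\dots
\]
For every $x$, either $D_c\cap\Gamma_x$ is empty or $M(x)\le cP(x)$. In both cases $\bar M(D_c\cap\Gamma_x)\le cP(x)$. So the restriction of $\bar M$ to $D_c$ is at most $cP$, which proves the first assertion.

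If $a(P)=0$, then $\bar M$ is concentrated on a $P$-null set, and the first assertion gives $\bar M(I)=0$. If $a(P)>0$, then $P^a(I)>0$, and therefore $\bar M(I)>0$. $\triangle$

\medskip
The next lemma adapts to measures the density argument which shows that a sequence produced with positive probability is computable~\cite{LMSS}. It claims no uniformity in $\epsilon$.

\begin{lemma}\label{approx}
Let $\lambda\in\mathcal M$, $\lambda\ll\bar M$, and let $\epsilon>0$ be rational.
\begin{itemize}
\item[(a)] The output distribution of some probabilistic machine, considered on $\Xi\cup\Omega$, is within $\epsilon$ of $\lambda$ in total variation.
\item[(b)] There is a computable sequence of rational probability distributions $R_n$ on $\Xi_n$ such that $|R_n(X)-\lambda(X)|\le\epsilon$ for all $n$ and all $X\subseteq\Xi_n$.
\end{itemize}
\end{lemma}
{\it Proof}. Put $\psi(\alpha)=\frac{d\lambda}{d\bar M}(U(\alpha))$ if $U(\alpha)$ is infinite, and $\psi(\alpha)=0$ otherwise. By (\ref{univ}), $\psi$ is a probability density with respect to $L$, and $U$ maps the measure $\psi L$ to $\lambda$. Choose a probability density $\psi'$ with rational values, depending on finitely many bits, such that $\int|\psi-\psi'|\,dL\le\epsilon$. A machine can generate a sequence with distribution $\psi'L$ and apply $U$ to it. This proves (a).

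For (b), take the machine given by (a) for $\epsilon/3$, and let $Q(x)$ be the probability that its output extends $x$. Then $Q$ is lower semicomputable, and $|Q(X)-\lambda(X)|\le\epsilon/3$ for $X\subseteq\Xi_n$. Given $n$, enumerate nonnegative rational lower bounds for the numbers $Q(x)$, $x\in\Xi_n$, until their sum exceeds $1-2\epsilon/3$. Add the missing mass to the word $0^n$. The resulting distribution satisfies $R_n(X)\le\lambda(X)+\epsilon$ for all $X$. Passing to complements gives the lower bound. $\triangle$

\begin{proposition}\label{local}
If $0<r<a(P)$, then $P$ belongs to an effectively closed class $\mathcal K\subseteq\mathcal M$ in which any two measures have overlap at least $r$.
\end{proposition}
{\it Proof}. Choose positive rationals $b\le a(P)$ and $\epsilon$ with $b(1-2\epsilon)\ge r$. Take the distributions $R_n$ of Lemma~\ref{approx} for $\lambda=P^a/a(P)$. Let $\mathcal K$ consist of all $P'\in\mathcal M$ such that
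\[
P'(X)\ge b(R_n(X)-\epsilon)\quad\text{for all $n$ and all }X\subseteq\Xi_n .
\]
This class is effectively closed, and it contains $P$ because $P\ge b\lambda$. For $P',P''\in\mathcal K$, adding two of the defining inequalities gives
\[
P'(X)+P''(\Xi_n\setminus X)\ge b(1-2\epsilon)\ge r.\qquad\triangle
\]

We can now bound the part of $P_\theta$ that probabilistic machines can reproduce when $\theta$ is noncomputable.

\begin{theorem}\label{th-1}
Let $P_\theta$ be any computable family. For every noncomputable $\theta$,
\begin{equation}\label{main}
a(P_\theta)\le\limsup_{\tau\to\theta,\ \tau\ne\theta}\ov(P_\theta,P_\tau).
\end{equation}
Consequently, if $\theta$ is any parameter value such that $P_\theta\perp P_\tau$ for all $\tau\ne\theta$ in a neighbourhood of $\theta$, then $\bar M(I_\theta)>0$ if and only if $\theta$ is computable.
\end{theorem}
{\it Proof}. Let $\theta$ be noncomputable. We may assume that $a(P_\theta)>0$. Fix $0<r<a(P_\theta)$ and take the class $\mathcal K$ of Proposition~\ref{local} for $P_\theta$. The binary expansions of the numbers $\tau$ with $P_\tau\in\mathcal K$ form an effectively closed set $K\subseteq\Omega$.

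The unique expansion of $\theta$ lies in $K$. It is noncomputable, so it is not isolated in $K$. Hence there are numbers $\tau\ne\theta$ arbitrarily close to $\theta$ with $\ov(P_\theta,P_\tau)\ge r$. This proves (\ref{main}).

Under the singularity assumption the right side of (\ref{main}) is zero, so Lemma~\ref{ac} gives $\bar M(I_\theta)=0$ for noncomputable $\theta$. If $\theta$ is computable, then so is $P_\theta$; hence $a(P_\theta)=1$ and $\bar M(I_\theta)>0$. $\triangle$

\medskip
Inequality (\ref{main}) is sharp. For the family $bL+(1-b)B_\theta$ with rational $b\in[0,1]$, both sides equal $b$ at every noncomputable $\theta$.

The same proof handles countably many exceptions to singularity.

\begin{corollary}
Let $P_\theta$ be a member of a computable family such that $P_\theta\perp P_\tau$ for all but countably many $\tau$. Then $\bar M(I_\theta)>0$ if and only if $P_\theta\not\perp P_\tau$ for some computable $\tau$.
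\end{corollary}
{\it Proof}. If $a(P_\theta)>0$, form the set $K$ as above. It is nonempty, closed and countable, so it has an isolated point. This point gives the required $\tau$. If $a(P_\theta)=0$, then $P_\theta$ is singular to $\bar M$, and hence to every computable measure. $\triangle$

\medskip
An estimator $\hat\theta:\Xi\to[0,1]$ is \emph{strictly consistent} if, for every $\theta$, we have $\hat\theta(\omega^n)\to\theta$ for $P_\theta$-almost all $\omega$. A family with such an estimator is pairwise singular, so Theorem~\ref{th-1} contains Theorem~1 of~\cite{V08}. It is known that pairwise singularity is weaker than the existence of an estimator; see Mauldin, Preiss and von Weizs\"acker~\cite{MPW}. Here is a computable example, based on the classical Riesz products.

\begin{proposition}\label{example}
Put $N_n=(3^n-1)/2$. Let the bits $\omega_1,\omega_2,\dots$ be independent under $P_\theta$, with
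\[
P_\theta\{\omega_n=1\}=p_n(\theta)=\tfrac12+\tfrac14\cos(\pi N_n\theta).
\]
This computable family is pairwise singular. It has no strictly consistent estimator, and the sets $I_\theta$ are not pairwise disjoint.
\end{proposition}
{\it Proof}. Let $\theta>\tau$. The numbers $u=(\theta+\tau)/2$ and $v=(\theta-\tau)/2$ lie in $(0,1)$, and
\[
p_n(\theta)-p_n(\tau)=-\tfrac12\sin(\pi N_nu)\sin(\pi N_nv).
\]
Suppose this difference tends to zero. Then we can choose $z_n\in\{u,v\}$ so that $N_nz_n\to0$ modulo~$1$. If $z_n=z_{n+1}$ for infinitely many $n$, the identity $N_{n+1}-3N_n=1$ makes $u$ or $v$ an integer, which is false. So $z_n$ eventually alternates between $u$ and $v$. The identity $N_{n+2}-9N_n=4$ then shows that $u,v\in\{\frac14,\frac12,\frac34\}$. But $N_n$ is odd for odd $n$, and for these $n$ the distance from $N_nz_n$ to the integers is at least $\frac14$. This is a contradiction.

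Thus, along some subsequence, $p_n(\theta)$ and $p_n(\tau)$ converge to different limits. The strong law of large numbers along this subsequence gives $P_\theta\perp P_\tau$.

For $x\in\Xi_n$ we have $P_\theta(x)=2^{-n}\prod_{i\le n}(1\pm\frac12\cos\pi N_i\theta)$. Since $N_i>\sum_{j<i}N_j$, every nonempty product of distinct cosines from this list is an average of functions $\cos\pi m\theta$ with integers $m\ne0$. Therefore
\begin{equation}\label{mix}
\int_0^1P_\theta\,d\theta=L.
\end{equation}

Suppose that a strictly consistent estimator exists, or that the sets $I_\theta$ are disjoint. Then some universally measurable set $A$ has $P_\theta(A)=1$ for $\theta\le\frac12$ and $P_\theta(A)=0$ for $\theta>\frac12$. Changing finitely many bits preserves $P_\theta$-null sets, so we may replace $A$ by its closure under finite changes. By (\ref{mix}), $L(A)=\frac12$, contrary to Kolmogorov's zero-one law. $\triangle$

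\medskip
We turn to composite hypotheses. The following lemma reduces a union of sets of random sequences over a convex class to a single member of the class. Its minimax step is the classical argument of Le Cam and Kraft~\cite{Kra}.

\begin{lemma}\label{convex}
Let $\mathcal C\subseteq\mathcal M$ be nonempty, compact and convex. Assume that $\max_{P\in\mathcal C}P(X)$ is upper semicomputable relative to an oracle $Z$, uniformly in $n$ and $X\subseteq\Xi_n$. Let $J$ be a measurable set, each element of which is random for some $P\in\mathcal C$ relative to an oracle computing both $P$ and $Z$. If $\bar M(J)>0$, then $P^a(J)>0$ for some $P\in\mathcal C$.
\end{lemma}
{\it Proof}. Suppose not. Then $\lambda=\bar M(\,\cdot\cap J)/\bar M(J)$ is singular to every $P\in\mathcal C$. Hence the continuous functions
\[
P\mapsto\sum_{x\in\Xi_n}\min(P(x),\lambda(x))
=\min_{\varphi:\Xi_n\to[0,1]}\ \sum_{x\in\Xi_n}\bigl(\varphi(x)P(x)+(1-\varphi(x))\lambda(x)\bigr)
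\]
decrease to zero on $\mathcal C$. By Dini's theorem the convergence is uniform.

Given $\delta>0$, choose $n$ for which this function is below $\delta/2$ on $\mathcal C$. The sum on the right is affine in $\varphi$ and in $(P(x))_{x\in\Xi_n}$, and both range over compact convex sets of finite dimension. By the minimax theorem, a single $\varphi$ makes the sum less than $\delta/2$ for all $P\in\mathcal C$. For $X=\{x:\varphi(x)\ge\frac12\}$ we obtain
\begin{equation}\label{sep}
\max_{P\in\mathcal C}P(X)<\delta,\qquad\lambda(X)>1-\delta .
\end{equation}

Take the distributions $R_n$ of Lemma~\ref{approx} for $\lambda$ and $\epsilon=\frac18$. For each $k$, use $Z$ to search for $n_k$ and $X_k\subseteq\Xi_{n_k}$ such that
\[
\max_{P\in\mathcal C}P(X_k)<2^{-k},\qquad R_{n_k}(X_k)>\tfrac12.
\]
The search succeeds by (\ref{sep}), and $\lambda(X_k)\ge\frac38$. So the set of all $\omega$ with $\omega^{n_k}\in X_k$ for infinitely many $k$ has $\lambda$-measure at least $\frac38$. By (R2) it is disjoint from $J$. This contradicts $\lambda(J)=1$. $\triangle$

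\begin{theorem}\label{th-2}
Let $P_{\theta,\eta}$, where $\theta\in[0,1]$ and $\eta\in\Omega$, be a computable family. Let $\mathcal C_\theta$ be the class of all mixtures $\int P_{\theta,\eta}\,dQ(\eta)$, $Q\in\mathcal M$. Assume that, whenever $\theta\ne\tau$, every member of $\mathcal C_\theta$ is singular to every member of $\mathcal C_\tau$. Then $\bar M(\bigcup_\eta I_{\theta,\eta})>0$ if and only if $\theta$ is computable.
\end{theorem}
{\it Proof}. If $\theta$ is computable, it suffices to consider one computable $\eta$.

Conversely, let the union have positive measure. The mixture is a computable function of $Q$ and an expansion of $\theta$, and it is affine in $Q$. So Lemma~\ref{convex} applies to $\mathcal C_\theta$ with $Z=\theta$, and gives $P\in\mathcal C_\theta$ with $a(P)>0$. Take a class $\mathcal K\ni P$ from Proposition~\ref{local}.

The pairs consisting of an expansion of a number $\tau$ and a measure $Q$ with $\int P_{\tau,\eta}\,dQ(\eta)\in\mathcal K$ form an effectively closed set. Its projection to $\Omega$ is effectively closed. By the singularity assumption, this projection consists of the one or two expansions of $\theta$. Hence $\theta$ is computable. $\triangle$

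\section{Randomness with respect to stationary measures}

A measure $P\in\mathcal M$ is \emph{stationary} if it is invariant under $T$, that is, if $P(x)=P(0x)+P(1x)$ for all $x$. These measures form a convex, effectively closed class, whose extreme points are the \emph{ergodic} measures. Let $I_{st}$ be the union of the sets $I_P$ over all stationary $P$, computable or not, and put
\[
J_\theta=\Bigl\{\omega\in I_{st}:\ \lim_{n\to\infty}\frac1n\sum_{i=1}^n\omega_i=\theta\Bigr\}.
\]
Ergodic measures are pairwise singular, but their class is not compact, and this changes the answer.

A real number is \emph{weakly computable} if it is the limit of a computable sequence of rationals $t_k$ with $\sum_k|t_k-t_{k-1}|<\infty$. Ambos-Spies, Weihrauch and Zheng~\cite{AWZ} showed that these numbers are exactly the differences of two lower semicomputable numbers. They also showed that not every limit of a computable sequence of rationals is weakly computable.

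\begin{theorem}\label{th-3}
For $\theta\in[0,1]$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] $\bar M(J_\theta)>0$;
\item[(ii)] $\theta$ is weakly computable;
\item[(iii)] there is an ergodic measure $\mu$ with $\mu(1)=\theta$ and $\bar M(I_\mu)>0$.
\end{itemize}
When they hold, $\mu$ can be chosen so that a probabilistic machine produces a $\mu$-random sequence with probability one.
\end{theorem}

We first prove that (i) implies (ii), for all subadditive statistics at once.

\begin{lemma}\label{inv}
Let $\nu$ be a finite measure such that $\nu(A)=0$ implies $\nu(T^{-1}A)=0$. If $P$ is stationary, its absolutely continuous part with respect to $\nu$ is $T$-invariant. If $P$ is ergodic, then $P\ll\nu$ or $P\perp\nu$.
\end{lemma}
{\it Proof}. The absolutely continuous part $P'$ is the largest measure that is at most $P$ and vanishes on all $\nu$-null sets. The measure $A\mapsto P'(T^{-1}A)$ has both properties, so it is at most $P'$. The two measures have the same total mass, so they are equal. If $P$ is ergodic, every invariant measure below $P$ is a multiple of $P$. $\triangle$

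\begin{proposition}\label{subadd}
Let $f$ be a computable function from $\Xi$ to the nonnegative rationals such that $f(xy)\le f(x)+f(y)$. If
\[
\bar M\{\omega\in I_{st}: f(\omega^n)/n\to\theta\}>0,
\]
then $\theta$ is weakly computable.
\end{proposition}
{\it Proof}. Let $E=\{\omega:f(\omega^n)/n\to\theta\}$. Lemma~\ref{convex}, applied to the stationary measures with a computable $Z$, gives a stationary $P$ with $P^a(E)>0$. By Lemma~\ref{inv}, $P^a$ is invariant. By Kingman's subadditive ergodic theorem~\cite{Kin}, $f(\omega^n)/n$ converges $P^a$-almost everywhere to an invariant function. Thus $E$ is invariant up to a $P^a$-null set. Conditioning $P^a$ on $E$, we get a stationary probability measure $\mu$ with
\[
\mu\ll\bar M,\qquad\mu(E)=1.
\]

We approximate $\theta$ by a point that moves only when it falls outside an approximate interquartile range. Put $f_k(\omega)=2^{-k}f(\omega^{2^k})$ for $k\ge0$. Take the distributions $R_n$ of Lemma~\ref{approx} for $\mu$ and $\epsilon=\frac1{12}$. Among the finitely many values of $f_k$, let $u_k$ be the least with $R_{2^k}\{f_k\le u_k\}\ge\frac14$, and let $v_k$ be the greatest with $R_{2^k}\{f_k\ge v_k\}\ge\frac14$. These are computable sequences of rationals, $0\le u_k\le v_k$, and
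\begin{align}
\mu\{f_k\le u_k\}&\ge\tfrac16,&\mu\{f_k\ge v_k\}&\ge\tfrac16,\label{q1}\\
\mu\{f_k\ge u_k\}&\ge\tfrac23,&\mu\{f_k\le v_k\}&\ge\tfrac23.\label{q2}
\end{align}
Since $f_k\to\theta$ in $\mu$-probability, (\ref{q1}) and (\ref{q2}) imply $u_k\to\theta$ and $v_k\to\theta$.

Put $t_0=0$. For $k\ge1$, let $t_k$ be the point of $[u_k,v_k]$ nearest to $t_{k-1}$. This is a computable sequence of nonnegative rationals converging to $\theta$. To bound its variation, consider for $t\ge0$ the nonnegative functions
\[
\Phi_k(t)=\frac t2+\int\max(f_k-t,0)\,d\mu=\frac t2+\int_t^\infty\mu\{f_k>s\}\,ds .
\]
They need not be computable; we use them only in the estimate.

Subadditivity gives $f_{k+1}\le\frac12(f_k+f_k\circ T^{2^k})$. The function $z\mapsto\max(z-t,0)$ is convex and nondecreasing, and $\mu$ is stationary. Therefore
\begin{equation}\label{mono}
\Phi_{k+1}(t)\le\Phi_k(t).
\end{equation}

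The function $\Phi_k$ is continuous and piecewise linear, with right derivative $\frac12-\mu\{f_k>t\}$. By (\ref{q2}), this derivative is at most $-\frac16$ for $t<u_k$ and at least $\frac16$ for $t\ge v_k$. So moving from $t_{k-1}$ to $t_k$ decreases $\Phi_k$ by at least one sixth of the distance travelled. Together with (\ref{mono}), this gives
\[
\tfrac16|t_k-t_{k-1}|\le\Phi_k(t_{k-1})-\Phi_k(t_k)\le\Phi_{k-1}(t_{k-1})-\Phi_k(t_k).
\]
Summing over $k$, we obtain $\sum_k|t_k-t_{k-1}|\le6\Phi_0(0)<\infty$. $\triangle$

\medskip
The converse uses Markov chains that change state very rarely. V'yugin~\cite{V97} used such chains to obtain a computable stationary measure with no computable rate of convergence in the ergodic theorem.

\medskip
\noindent{\it Proof of Theorem~\ref{th-3}}. To see that (i) implies (ii), let $f(x)$ in Proposition~\ref{subadd} be the number of ones in $x$.

Assume (iii). By Birkhoff's theorem, $\mu(I_\mu\cap J_\theta)=1$. Lemma~\ref{ac} gives first $a(\mu)>0$ and then $\bar M(I_\mu\cap J_\theta)>0$. So (i) holds.

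Assume (ii). For $\theta\in\{0,1\}$ take $\mu=B_\theta$. Otherwise, take a computable sequence of rationals $t_0,t_1,\dots$ of finite variation converging to $\theta$. Discarding finitely many terms, we may assume that all $t_s$ lie in $[\gamma,1-\gamma]$ for some $\gamma>0$. For $s\ge1$ put $b_s=1$ if $t_s\ge t_{s-1}$, and $b_s=0$ otherwise. Define rationals $\delta_s\in[0,1)$ by
\begin{equation}\label{step}
t_s=(1-\delta_s)t_{s-1}+\delta_sb_s .
\end{equation}
Then $\delta_s\le|t_s-t_{s-1}|/\gamma$, so $\sum_s\delta_s<\infty$.

For $i\in\mathbb Z$ and $s\ge1$, take mutually independent random bits $\xi_i^0$, $C_i^s$, $D_i^s$, equal to one with probabilities $t_0$, $2^{-s}$, $\delta_s$ respectively. Put $Y_i^s=D_j^s$, where $j$ is the largest index with $j\le i$ and $C_j^s=1$. Such an index exists almost surely, and $\Pr\{Y_i^s=1\}=\delta_s$. Define
\[
\xi_i^s=\begin{cases}b_s&\text{if }Y_i^s=1,\\ \xi_i^{s-1}&\text{if }Y_i^s=0.\end{cases}
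\]
The bit $Y_i^s$ is independent of $\xi_i^{s-1}$, so (\ref{step}) gives $\Pr\{\xi_i^s=1\}=t_s$. By the Borel--Cantelli lemma, the limit $\xi_i=\lim_s\xi_i^s$ exists almost surely.

Let $\mu$ be the distribution of $\xi_1\xi_2\dots$; then $\mu(1)=\theta$. The process $\xi$ is a measurable function, commuting with the shift, of a sequence of independent identically distributed random elements. Hence $\mu$ is stationary and ergodic.

The event $H=\{Y_0^s=0\text{ for all }s\}$ has probability $\prod_s(1-\delta_s)>0$. Let $\nu$ be the distribution of $\xi_1\xi_2\dots$ conditional on $H$. We claim that $\nu$ is computable.

The event $H$ is independent of the bits $\xi_i^0,C_i^s,D_i^s$ with $i\ge1$. On $H$, the sequence $Y_1^s,Y_2^s,\dots$ is zero before the first $j\ge1$ with $C_j^s=1$. So the conditional distribution of the word $\xi_1^m\dots\xi_n^m$ is rational and can be computed from $m$ and $n$. On $H$, this word can differ from $\xi_1\dots\xi_n$ only if $C_j^s=1$ for some $s>m$ and $1\le j\le n$. The conditional probability of that event is at most $n2^{-m}$. This proves the claim.

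Since $\nu\le\mu/\Pr(H)$, we have $\nu(I_\mu)=1$. A machine with output distribution $\nu$ therefore produces a $\mu$-random sequence with probability one. By (\ref{univ}), condition (iii) holds. $\triangle$

\medskip
Proposition~\ref{subadd} also restricts other characteristics of a meaningful ergodic measure.

\begin{corollary}
If $\mu$ is ergodic and $\bar M(I_\mu)>0$, then all probabilities $\mu(w)$, $w\in\Xi$, and the entropy rate of $\mu$ are weakly computable.
\end{corollary}
{\it Proof}. By Lemma~\ref{ac} and Proposition~\ref{subadd}, the $\mu$-almost sure limit of $f(\omega^n)/n$ is weakly computable for every $f$ as in that proposition.

For a nonempty word $w$, let $f(x)$ be $l(x)$ minus the number of occurrences of $w$ in $x$. This function is nonnegative and subadditive, and the limit is $1-\mu(w)$.

Let $h$ be the entropy rate in bits. Let $c(x)$ be the length of the Lempel--Ziv code of $x$, made prefix-free by a header of logarithmic length. Then $c(\omega^n)/n\to h$ almost surely (see~\cite{Shi}). Let $f(x)$ be the least value of $\sum_jc(x_j)$ over all splittings $x=x_1\dots x_m$ into nonempty words. This function is computable and subadditive, and $f\le c$. Kraft's inequality gives $\sum_{x\in\Xi_n}2^{-f(x)}\le n$. Hence
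\[
\mu\{\omega:2^{-f(\omega^n)}\ge n^3\mu(\omega^n)\}\le n^{-2}.
\]
By the Borel--Cantelli lemma and the Shannon--McMillan--Breiman theorem, $\liminf f(\omega^n)/n\ge h$ almost surely. So the limit is $h$. $\triangle$

\medskip
The measures constructed for Theorem~\ref{th-3}, like Hoyrup's, have positive overlap with a computable measure. The last theorem shows that a meaningful ergodic measure need not have this property. In particular, it can be singular to every Bayesian mixture of a computable family with a computable prior.

\begin{theorem}\label{th-4}
There is an ergodic measure $\mu\ll\bar M$ that is singular to every computable probability measure. For every $\epsilon>0$, some probabilistic machine has output distribution within $\epsilon$ of $\mu$ in total variation. With probability at least $1-\epsilon$, its output is random for $\mu$ and is not random for any computable measure.
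\end{theorem}

\appendix
\section{Proof of Theorem~\ref{th-4}}\label{app}

The process will consist of zeros into which we insert words that a given computable measure finds unlikely. The search for such a word may never end, so the simulating machine will wait for it only with small probability. The idea of risking a small probability on each computation comes from V'yugin's network flows~\cite{V08}; see also the ``fireworks'' argument in~\cite{RS}. Here it has to be made compatible with stationarity and ergodicity.

Let $\nu_1,\nu_2,\dots$ be an effective list of all upper semicomputable functions from $\Xi$ to $[0,1]$. It contains all computable probability measures. Let $e(t)$, $t\ge1$, be a computable sequence of positive integers in which each of them occurs infinitely often.

For $w\in\Xi_{2t}$, let $X_t(w)$ be the set of words of length $2^t+2t$ in which an occurrence of $w$ begins at one of the positions $1,\dots,2^t$. \emph{Search $t$} enumerates upper bounds for $\nu_{e(t)}$ until it finds a word $w_t\in\Xi_{2t}$ with
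\begin{equation}\label{rare}
\nu_{e(t)}(X_t(w_t))<2^{1-t}.
\end{equation}
Let $m_t\in\{1,2,\dots,\infty\}$ be its running time. If $\nu_{e(t)}$ is a probability measure, then $m_t<\infty$, because the $4^t$ numbers $\nu_{e(t)}(X_t(w))$ have sum at most $2^t$.

By recursion, call $t$ \emph{active} if $m_{t'}\le t$ for every active $t'<t$ with $e(t')=e(t)$. This property is decidable. For each $e$, at most one active $t$ with $e(t)=e$ has $m_t=\infty$. If $\nu_e$ is a probability measure, then infinitely many $t$ with $e(t)=e$ are active.

Put $\gamma=\frac1{10}$. Let $\delta_t=\gamma2^{-e(t)}$ for active $t$, and $\delta_t=0$ for all other $t$. This sequence is computable, and
\begin{equation}\label{loss}
\sum_{t:\,m_t=\infty}\delta_t\le\gamma .
\end{equation}

\noindent{\bf Construction.} For $j\in\mathbb Z$ and $t\ge1$, take mutually independent nonnegative integers $g_j,h_j$ and bits $D_j^t$ with
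\begin{gather*}
\Pr\{g_j=t\}=\gamma2^{-t},\qquad\Pr\{g_j=0\}=1-\gamma,\\
\Pr\{h_j\ge m\}=2^{-m}\quad(m\ge0),\qquad\Pr\{D_j^t=1\}=\delta_t.
\end{gather*}
If $m_t<\infty$, put $Y_i^t=D_j^t$, where $j$ is the largest index with $j\le i$ and $h_j\ge m_t$. If $m_t=\infty$, put $Y_i^t=0$.

Say that $j$ \emph{reaches} $i$ if $j\le i<j+2g_j$. The expected number of indices that reach a given $i$ is
\begin{equation}\label{reach}
\sum_{t\ge1}2t\gamma2^{-t}=4\gamma,
\end{equation}
so this number is almost surely finite.

Call $j$ a \emph{start} if $g_j=t\ge1$ and $Y_j^t=1$; in this case $w_t$ is defined. If no start reaches $i$, put $\xi_i=0$. Otherwise take the least start $j$ that reaches $i$, and let $\xi_i$ be the letter of $w_{g_j}$ at position $i-j+1$.

Let $\mu$ be the distribution of $\xi_1\xi_2\dots$. The construction commutes with the shift of the independent identically distributed elements $(g_j,h_j,(D_j^t)_t)$. So $\mu$ is stationary and ergodic.

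\begin{lemma}\label{sing}
The measure $\mu$ is singular to every computable $\nu\in\mathcal M$.
\end{lemma}
{\it Proof}. Fix $t$ with $m_t<\infty$. For $1\le j\le2^t$, let $G_j$ be the event that $g_j=t$, no $j'<j$ reaches $j$, and $g_{j'}\ne t$ for $1\le j'<j$. These events are disjoint. By independence and (\ref{reach}),
\[
\Pr(G_j)\ge\gamma2^{-t}(1-4\gamma-\gamma)=\gamma2^{-t-1}.
\]
The event $\{Y_j^t=1\}$ has probability $\delta_t$ and is independent of $G_j$. If both events occur, $j$ is the least start reaching each of $j,\dots,j+2t-1$, so $\xi_j\dots\xi_{j+2t-1}=w_t$. Therefore
\begin{equation}\label{often}
\mu(X_t(w_t))\ge\gamma\delta_t/2.
\end{equation}

The probability measure $\nu'(A)=\sum_{k\ge0}2^{-k-1}\nu(T^{-k}A)$ is computable, so $\nu'=\nu_e$ for some $e$. Let $t$ tend to infinity through the active numbers with $e(t)=e$. By (\ref{rare}), $\nu'(X_t(w_t))\to0$. By (\ref{often}), $\mu(X_t(w_t))\ge\gamma^22^{-e-1}$. Hence $\mu$ is not absolutely continuous with respect to $\nu'$.

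The measure $\nu'$ satisfies the hypothesis of Lemma~\ref{inv}, so $\mu\perp\nu'$. Since $\nu\le2\nu'$, also $\mu\perp\nu$. $\triangle$

\begin{lemma}\label{sample}
We have $\mu\ll\bar M$.
\end{lemma}
{\it Proof}. Put $V^t=Y_0^t$ if $m_t<\infty$, and $V^t=D_0^t$ otherwise. Once all $h_j$ are fixed, each $V^t$ is one specified bit $D_j^t$ with $j\le0$. Hence the $V^t$ are independent, $\Pr\{V^t=1\}=\delta_t$, and they are jointly independent of the variables $g_j,h_j,D_j^t$ with $j\ge1$. The joint distribution of the $V^t$ and these variables is thus a computable product distribution. A machine can draw their values as it needs them.

The machine treats $j=1,2,\dots$ in turn. If $g_j=t\ge1$, it looks for the largest $j'\in[1,j]$ with $h_{j'}\ge m_t$. For this it need only run search $t$ for $\max(h_1,\dots,h_j)$ steps. It puts $y=D_{j'}^t$ if such a $j'$ exists, and $y=V^t$ otherwise. If $y=1$, it declares $j$ a start and continues search $t$ until $w_t$ is found, possibly forever. Then, whatever the value of $g_j$, it prints the $j$th bit by the rule defining $\xi_j$, using only the starts declared so far.

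Suppose that $V^t=0$ for all $t$ with $m_t=\infty$, and that no $j\le0$ reaches $1$. By (\ref{loss}) and (\ref{reach}), this event has probability at least $1-5\gamma=\frac12$. On this event $y=Y_j^t$ at every step, so the machine never waits forever and declares exactly the positive starts. No other start reaches a positive position. Hence the output is $\xi_1\xi_2\dots$.

Since $\xi_1\xi_2\dots\in I_\mu$ almost surely, (\ref{univ}) gives $\bar M(I_\mu)>0$. By Lemma~\ref{ac}, $a(\mu)>0$. By Lemma~\ref{inv}, $\mu\ll\bar M$. $\triangle$

\medskip
Let $\nu\in\mathcal M$ be computable. By Lemma~\ref{sing}, there is a Borel set $A$ with $\mu(A)=1$ and $\nu(A)=0$. Lemma~\ref{ac} gives $\bar M(A\cap I_\nu)=0$, so $\mu(I_\nu)=0$ by Lemma~\ref{sample}. There are countably many computable measures. Hence $\mu$-almost every sequence is random for $\mu$ and for none of them. The required machines are given by Lemma~\ref{approx}(a) with $\lambda=\mu$. This completes the proof of Theorem~\ref{th-4}. $\triangle$

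\end{document}
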